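# Consensus without distributed gradients: approximating general functions by time-invariant algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which functions of the initial state a network can agree upon when each agent stores one real number and runs a time-invariant law based on its neighbors' states. The design method of Cortés needs a function whose gradient is locally computable up to a common factor. We remove this requirement at the price of an arbitrarily small error on a prescribed compact set of initial states. On a digraph that stays strongly connected after the deletion of any node, the flow of every locally Lipschitz vector field can be approximated, over a finite horizon, by that of a distributed polynomial field. Hence, if a $C^1$ function is computed by a centralized, locally Lipschitz algorithm that converges uniformly on compact sets, a distributed algorithm brings all agents close to its value and keeps them there. On any strongly connected digraph, every continuous monotone mean on a cube is approximated by algorithms that converge exponentially to exact agreement. The error is unavoidable in general. All $C^1$ means with positive partial derivatives are exactly computable if the digraph is strongly connected and one agent senses all the others. Otherwise, the exactly computable ones are nowhere dense in the $C^1$ topology.

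*Key words:* Network consensus; distributed algorithms; directed graphs; monotone means; homogenization.

## 1 Introduction

A consensus algorithm defines a function, which sends the initial state of the network to the value on which the agents settle. Linear algorithms give weighted averages. Data fusion often calls for other functions, such as medians, trimmed means, or an average corrected by a measure of dispersion. This paper asks which functions can be obtained by scalar agents that have no clock, no auxiliary variable, and no stored copy of their initial value.

*Literature review.* We work in the model of Cortés [4], which builds on [1]. The characterization in [4, Theorem 8] says, under mild hypotheses, that an algorithm achieves consensus on $\chi$ exactly when it drives the state to the diagonal, it conserves $\chi$, and $\chi$ is the identity on the diagonal. This tests a given algorithm, but does not say when a distributed one exists. Existence is proved in [4, Proposition 10 and Corollary 11] for functions whose partial derivatives share a sign and, up to a common factor, can be evaluated locally. Weighted power means are the main examples. The weighted averages obtainable from linear algorithms with nonnegative weights are classified in [2]. The limit mean generated by given local means on a digraph is studied in [13].

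More is possible with additional resources. Memory or auxiliary variables are used in [5, 9, 15], and pre- and post-processing in [8]. Time-varying weights on a connected undirected graph realize all linear maps with positive determinant [3]. Closest in spirit to our method is [11], where inputs that oscillate in time emulate interactions missing from a digraph. These last two constructions rely on a common clock.

Several of our tools are classical. Storing variables in the fine structure of a single number goes back to Kolmogorov [10], and Lemma 4 is a one-dimensional homogenization argument, cf. [14]. The contrast between Theorems 9 and 10 parallels the one between continuous and smooth superpositions [10, 16].

*Statement of contributions.* Our first result (cf. Theorem 6) is that, on a 2-connected digraph, distributed time-invariant fields approximate the flow of any locally Lipschitz field, uniformly on compact sets of times and initial states. This turns the test of [4, Theorem 8] into an existence result (cf. Theorem 7). If $\chi$ is $C^1$ and some centralized, locally Lipschitz algorithm achieves consensus on it uniformly on compact sets, then a distributed algorithm keeps all agents within $\varepsilon$ of the desired value from some time on. Neither locality nor a sign condition is imposed on the gradient.

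Second, for a continuous monotone mean on a cube and an arbitrary digraph, we give a necessary and sufficient condition for reaching exact agreement on an arbitrarily good approximation of the mean (cf. Theorem 9). The condition always holds on strongly connected digraphs. Third, we determine the digraphs on which every $C^1$ mean with positive partial derivatives can be computed without error (cf. Theorem 10). On all other digraphs a generic such mean cannot be, even by a discontinuous algorithm.

The constructions let an agent transmit information through the places where it slows down. The difficulty is that an agent at rest transmits nothing. We overcome it by making the set on which an agent rests so rough that no moving trajectory can follow it.

*Organization.* Sections 2 and 3 collect the tools and define the problem. Section 4 shows how to emulate centralized algorithms, and Section 5 treats consensus. Section 6 lists what remains open.

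*Notation.* We write $P=(p_1,\dots,p_n)$ with $n\ge2$, $\mathbf 1=(1,\dots,1)$, and $e_1,\dots,e_n$ for the standard basis. The norm $\|\cdot\|$ is the maximum norm. The cube $Q=[0,1]^n$ stands for any cube $[a,b]^n$, by an affine change of variables. *Periodic* means $2\pi$-periodic in each variable, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

## 2 Preliminary developments

### 2.1 Digraphs and distributed maps

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$ without self-loops. An edge $(i,j)$ means that $i$ senses $j$. Let $\mathcal N(i)$ be the set of out-neighbors of $i$, and $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. A map $u=(u_1,\dots,u_n)$ is *out-distributed* over $\mathcal G$ if each $u_i$ depends only on the $p_j$ with $j\in\mathcal N[i]$. As in the weighted algorithms of [4], an agent may treat different neighbors differently.

A node is *globally reachable* if every node has a directed path to it. Node $i$ is a *hub* if $\mathcal N[i]=\{1,\dots,n\}$. We call $\mathcal G$ *2-connected* if $n\ge3$ and $\mathcal G$ is strongly connected and remains so after the deletion of any one node. Undirected rings are examples.

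### 2.2 Averaging algorithms

An *averaging algorithm* over $\mathcal G$ is a field on $Q$ of the form
$$u_i(P)=\sum_{j\in\mathcal N(i)}w_{ij}(P)(p_j-p_i),\tag{1}$$
with continuous positive weights $w_{ij}$. The next fact is standard, cf. [12].

**Lemma 1 (Contraction)** *Along the solutions of (1), $\max_ip_i$ is nonincreasing and $\min_ip_i$ is nondecreasing. If $\mathcal G$ has a globally reachable node, their difference tends to zero exponentially, uniformly over all solutions.*

**PROOF.** Extend the weights continuously to $\mathbb R^n$ with values in some $[a,b]$, $a>0$. A solution satisfies $\dot P=M(t)P$, where $M\mathbf 1=0$ and $M+nbI\ge aA$ entrywise, $A$ being the 0–1 adjacency matrix. The transition matrices are therefore stochastic. Over a unit of time they dominate $e^{-nb}e^{aA}$. The column of this matrix indexed by a globally reachable node has entries at least some $\kappa>0$, so the difference contracts by the factor $1-\kappa$. •

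In particular, if there is a globally reachable node and the weights are polynomial, the agents converge to a common value that is continuous in $P(0)\in Q$.

### 2.3 Filippov solutions

Let $u$ be measurable and essentially locally bounded on an open set $\mathcal V$. Its solutions are those of $\dot P\in\mathcal F(P)$, where
$$\mathcal F(P)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\;u\big(B(P,\delta)\setminus S\big).$$
We use the following facts from [6, §§4–8].

- **(F1)** $\mathcal F$ is upper semicontinuous with nonempty compact convex values, and $u(P)\in\mathcal F(P)$ for almost every $P$.
- **(F2)** Any upper semicontinuous inclusion with nonempty compact convex values has a local solution from each point.
- **(F3)** Suppose that all solutions from $P_0$ continue in $\mathcal V$ for all $t\ge0$. As the mollification radius tends to zero, the solutions from $P_0$ of the mollifications of $u$ exist on arbitrarily long intervals. Every sequence of them has a subsequence that converges locally uniformly to a solution.

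### 2.4 Rough constraints

Define the continuous periodic functions of Weierstrass type
$$W_l(x)=\sum_{m\ge1,\ m\equiv l\ (\mathrm{mod}\ n)}\frac{\cos\big((m!)^2x\big)}{m!},\qquad W(P)=\big(W_1(p_1),\dots,W_n(p_n)\big).$$
Different components oscillate at different scales, so their oscillations cannot cancel. The following consequence is proved in the appendix.

**Lemma 2 (Rough constraints stop motion)** *Let $H(P,Y)$ be $C^1$ on an open subset of $\mathbb R^n\times\mathbb R^n$, let $t\mapsto P(t)$ be Lipschitz, and let $l\in\{1,\dots,n\}$. Then $\dot p_l(t)=0$ for almost every $t$ such that $H=0$ and $\partial H/\partial y_l\neq0$ at $\big(P(t),W(P(t))\big)$.*

## 3 Problem statement

The agents obey $\dot p_i=u_i(P)$. An *algorithm* on an open set $\mathcal V$ is a measurable, essentially locally bounded map $u:\mathcal V\to\mathbb R^n$. It *achieves $\chi$-consensus* if every solution continues in $\mathcal V$ for all $t\geq0$ and converges to $\chi(P(0))\mathbf 1\in\mathcal V$. We use the same term for averaging algorithms on $Q$. In this situation $\chi$ is constant along solutions [4, Lemma 6].

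Given $\chi$ and $\mathcal G$, we seek an out-distributed algorithm that meets one of three goals.

- **(G.1)** All agents eventually stay within a prescribed $\varepsilon$ of $\chi(P(0))$.
- **(G.2)** The algorithm achieves $\chi'$-consensus for some $\chi'$ within $\varepsilon$ of $\chi$.
- **(G.3)** The algorithm achieves $\chi$-consensus.

The algorithm is designed offline. It may depend on $\chi$, $\mathcal G$, $\varepsilon$ and the set of initial states, and it must work from every state in that set.

## 4 Distributed emulation of centralized algorithms

Throughout this section we fix a compact set $K$, numbers $T,\varepsilon>0$, and the flow $\Phi:[0,T]\times K\to\mathbb R^n$ of a locally Lipschitz field that we wish to emulate. A bounded continuous field on $\mathbb R^n$ is *accurate* if all its solutions starting in $K$ satisfy
$$\max_{t\in[0,T]}\|P(t)-\Phi_t(P(0))\|<\varepsilon.\tag{2}$$
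Solutions need not be unique. A *limit curve* of a uniformly bounded sequence of continuous fields $u^m$ is a uniform limit on $[0,T]$, along a subsequence, of solutions of $u^m$ starting in $K$. Limit curves are Lipschitz.

**Lemma 3 (Accuracy persists)** *If $u$ is accurate and every limit curve of $(u^m)$ is a solution of $u$, then $u^m$ is accurate for large $m$. In particular, accuracy survives uniformly small perturbations.*

**PROOF.** Otherwise infinitely many $u^m$ have a solution that violates (2). By the Arzelà–Ascoli theorem, some limit curve violates (2) too. •

### 4.1 Relaying one state

Let $u$ be continuous and periodic, and let $i,j,k$ be distinct. Write $P[\theta]$ for $P$ with its $k$th coordinate replaced by $\theta$. Let $\rho$ be a smooth, positive, periodic function with mean one. For $\lambda\in\mathbb Z_{>0}$, define
$$u^\lambda_i(P)=u_i(P[\lambda p_j]),\qquad u^\lambda_j(P)=\frac{u_j(P)}{\rho(\lambda p_j-p_k)},\qquad u_l^\lambda=u_l\quad(l\ne i,j).\tag{3}$$
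If $\rho$ is concentrated near zero, agent $j$ lingers where $\lambda p_j\approx p_k$ modulo $2\pi$, and agent $i$ can use $\lambda p_j$ in place of $p_k$. Define $\bar u$ by $\bar u_l=u_l$ for $l\ne i$ and
$$\bar u_i(P)=\frac1{2\pi}\int_0^{2\pi}u_i(P[\theta])\,\rho(\theta-p_k)\,d\theta.$$
When $u$ is accurate, we always take for $\rho$ a Poisson kernel so concentrated that $\bar u$ is accurate. This is possible by Lemma 3.

**Lemma 4 (Relay)** *Every limit curve $P$ of $(u^\lambda)$ satisfies, almost everywhere,*

*(a) $\dot p_l=u_l(P)$ for all $l\ne i$;*

*(b) $\dot p_i=\bar u_i(P)$ at the times when $u_j(P)\ne0$;*

*(c) $\min_\theta u_i(P[\theta])\le\dot p_i\le\max_\theta u_i(P[\theta])$.*

**PROOF.** Let $P^\lambda\to P$ uniformly. Statement (c), and statement (a) for $l\neq j$, follow by passing to the limit in integral form.

Let $J\subset[0,T]$ be a compact interval. Let $f(t,\theta)$ be continuous on $J\times\mathbb R$ and periodic in $\theta$, with $\theta$-mean $\bar f(t)$. We claim that
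$$\int_Jf(t,\lambda p_j^\lambda)\,\dot p_j^\lambda\,dt\longrightarrow\int_J\bar f(t)\,\dot p_j\,dt.\tag{4}$$
The $\dot p_j^\lambda$ are uniformly bounded, so by approximation we may take $f$ to be $C^1$. The function $\Psi(t,\theta)=\int_0^\theta(f(t,\sigma)-\bar f(t))\,d\sigma$ is periodic in $\theta$, so $\Psi$ and $\partial_t\Psi$ are bounded. Moreover,
$$\big(f(t,\lambda p_j^\lambda)-\bar f(t)\big)\dot p_j^\lambda=\frac1\lambda\Big(\frac d{dt}\Psi(t,\lambda p_j^\lambda)-(\partial_t\Psi)(t,\lambda p_j^\lambda)\Big),$$
which has integral $O(1/\lambda)$. Since $\dot p_j^\lambda\to\dot p_j$ weakly-$*$ in $L^\infty$, (4) follows.

Take first $f=\rho(\theta-p_k(t))$. By (3), the left integrand in (4) converges uniformly to $u_j(P(t))$, while $\bar f=1$. As $J$ is arbitrary, this proves (a) for $l=j$.

Now suppose that $u_j(P(t))\ne0$ on $J$, and take
$$f(t,\theta)=\frac{u_i(P(t)[\theta])\,\rho(\theta-p_k(t))}{u_j(P(t))}.$$
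The left integrand in (4) differs from $\dot p_i^\lambda$ by a term that tends to zero uniformly. The right integrand equals $\bar u_i(P(t))$ by (a). This proves (b). •

We apply the lemma repeatedly. For each $l$, keep a set $A_l\supset\mathcal N[l]$ of the variables on which $u_l$ may depend, starting from $A_l=\{1,\dots,n\}$. Given $j\in\mathcal N(i)$ and $k\notin\mathcal N[i]$, a *reduction at $(i,j,k)$* replaces an accurate periodic field by another one, with $k$ removed from $A_i$ and added to $A_j$. The fields (3) have this pattern of dependence.

In a strongly connected digraph, finitely many reductions give an out-distributed field. Indeed, for each $k$ in turn, list the agents whose shortest path to $k$ has length at least two, in order of decreasing length. For each such $i$, reduce at $(i,j,k)$, where $j$ is the next node on a shortest path to $k$. Afterwards $k\in A_l$ only if $k\in\mathcal N[l]$, and no other variable has been affected.

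It remains to show that reductions can be carried out. By Lemmas 3 and 4, the only obstacle is the set of times at which $u_j(P)=0$.

### 4.2 Averaging algorithms with global gains

**Proposition 5 (Emulation of global gains)** *Let $\mathcal G$ be strongly connected, let $a_{lm}>0$ be constant edge weights, and let $g_1,\dots,g_n$ be smooth positive functions on $Q$. For all $T,\varepsilon>0$, there is an out-distributed averaging algorithm with polynomial weights whose flow is within $\varepsilon$, on $[0,T]\times Q$, of the flow of*
$$v_l(P)=g_l(P)\sum_{m\in\mathcal N(l)}a_{lm}(p_m-p_l).$$

**PROOF.** Take $K=Q$. On $Q$, put $D_l=\sum_{m\in\mathcal N(l)}(p_m-p_l)^2$, $R_l=\sum_{m\in\mathcal N(l)}W_m(p_m)$, and
$$s_l=\sum_{m\in\mathcal N(l)}a_{lm}(p_m-p_l)+\eta D_lR_l.$$
For small $\eta>0$, $s$ is an out-distributed averaging algorithm, with weights $a_{lm}+\eta R_l\cdot(p_m-p_l)$.

Extend functions from $Q$ to $\mathbb R^n$ by composing each coordinate with a continuous periodic map $\mathbb R\to[0,1]$ that agrees on $[-1,2]$ with the nearest-point projection. Then $s_l\le0$ when $p_l\in[1,2]$, and $s_l\ge0$ when $p_l\in[-1,0]$. Hence no solution leaves $Q$ under a field of the form
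$$u_l=h_ls_l,\qquad h_l\text{ continuous, positive and periodic}.\tag{5}$$
The same holds for $v$, which is therefore accurate. By Lemma 3 we can fix $\eta$ so that (5) is accurate for $h_l=g_l$.

Consider a reduction at $(i,j,k)$ of an accurate field (5), where each $h_l$ depends only on the variables in $A_l$. Since $s_i$ does not depend on $p_k$, the fields $u^\lambda$ and $\bar u$ again have the form (5). Let $P$ be a limit curve of $(u^\lambda)$. It lies in $Q$. By Lemma 4(a) and (c), almost everywhere and for every $l$,
$$\dot p_l=0\iff s_l(P)=0.\tag{6}$$

Let $m\in\mathcal N(l)$, and consider the times at which $s_l(P)=0$. On the part where $D_l>0$, Lemma 2 with
$$H(P,Y)=\sum_{q\in\mathcal N(l)}\big(a_{lq}(p_q-p_l)+\eta D_l(P)\,y_q\big)$$
gives $\dot p_m=0$ almost everywhere. On the part where $D_l=0$ we have $p_m=p_l$, so $\dot p_m=\dot p_l=0$ almost everywhere. By (6), $s_l(P)=0$ implies $s_m(P)=0$ outside a null set of times.

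Following a path from $j$ to $i$, we find that $s_i(P)=0$ at almost every time when $u_j(P)=0$. At those times $\dot p_i=0=\bar u_i(P)$. Together with Lemma 4(a) and (b), this shows that $P$ is a solution of $\bar u$. By Lemma 3, $u^\lambda$ is accurate for large $\lambda$, which completes the reduction.

After all reductions we have an accurate averaging algorithm in which the weights of agent $l$ depend only on the variables in $\mathcal N[l]$. Approximate these weights uniformly on $Q$ by polynomials in the same variables. Positivity is preserved, and so is accuracy, by Lemma 3. •

### 4.3 Arbitrary vector fields

In Proposition 5 each agent knows the direction in which it should move. For a general field, even this direction depends on distant agents.

**Theorem 6 (Emulation of arbitrary flows)** *Let $\mathcal G$ be 2-connected. Let $v$ be a locally Lipschitz field on an open set $\mathcal V\subset\mathbb R^n$, whose flow is defined on $[0,T]\times K$ for a compact set $K\subset\mathcal V$. For every $\varepsilon>0$, there is an out-distributed polynomial field whose flow is within $\varepsilon$ of that of $v$ on $[0,T]\times K$.*

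**PROOF.** Cut $v$ off outside a neighborhood of $\Phi([0,T]\times K)$, and extend it with a large period in each variable. After a dilation of $\mathbb R^n$, this is an accurate periodic field. It suffices to show that any accurate periodic field $u$ admits a reduction at $(i,j,k)$. Indeed, the out-distributed field obtained after all reductions can be approximated by an out-distributed polynomial field, uniformly on a cube too large for solutions from $K$ to leave by time $T$. Lemma 3 then applies.

*Step 1: general position.* For $l\ne i$, approximate $u_l$ by a trigonometric polynomial in the variables in $A_l$. Add a small nonzero multiple of $\sum_{m\in\mathcal N(l)}\cos(Mp_m)$, where $M\geq 2$ exceeds its degree. Finally, add a small combination of the functions $1$, $\cos p_m$ and $\sin p_m$, $m\in\mathcal N[l]$, whose coefficients we regard as parameters. The resulting field, still called $u$, is accurate. For $l\neq i$ and $m\in\mathcal N(l)$, the function $u_l$ is nonconstant on every line parallel to $e_m$. Put
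$$\Gamma=\{P\in\mathbb T^n\mid u_l(P)=0\text{ for all }l\ne i\},$$
and let $\Pi$ be the projection onto the coordinates in $\mathcal N[i]$. By Sard's theorem, for almost all parameters $\Gamma$ is a compact analytic one-dimensional manifold, possibly empty.

We claim that $\Pi$ is injective on $\Gamma$ for almost all parameters. Fix a nonempty set $D$ of nodes disjoint from $\mathcal N[i]$. The pairs $(P,P')$ that differ exactly in the coordinates in $D$ form a manifold of dimension $n+|D|$. Let $C=\{l\mid\mathcal N[l]\cap D\ne\emptyset\}$, so that $D\subset C$ and $i\notin C$. A path from $i$ to $D$ passes through a node of $C\setminus D$. Deleting that node and taking another path produces a second one. Thus $|C|\ge|D|+2$.

If $P,P'\in\Gamma$, then
$$u_l(P)=0\quad(l\ne i),\qquad u_l(P')=0\quad(l\in C).$$
These are at least $n+|D|+1$ affine equations in the parameters. They are independent, because different agents have different parameters, and for $l\in C$ the functions added to $u_l$ include the constants and separate $P$ from $P'$. The triples $(P,P',\text{parameters})$ that solve them therefore form a manifold of dimension smaller than the number of parameters. Its projection to the parameter space is null. There are finitely many sets $D$, so the claim follows.

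Fix small parameters with both properties. By compactness of $\Gamma$ and Tietze's theorem, there is a continuous periodic function $b$, depending only on the variables in $\mathcal N[i]$, such that
$$u_i=b\quad\text{on }\Gamma.\tag{7}$$
Let $Z=\Pi^{-1}(\Pi(\Gamma))$. We also view $\Gamma$ and $Z$ as periodic subsets of $\mathbb R^n$.

*Step 2: roughening.* Let $\Theta(P)=P+\eta W(P)$, with $\eta>0$ so small that $u\circ\Theta$ is accurate. This field is periodic. Since $\Theta$ acts on each coordinate separately, the sets $A_l$ are unchanged.

Let $P$ be any Lipschitz curve with $\dot p_l=u_l(\Theta(P))$ for all $l\ne i$. We show that, at almost every time,
$$u_l(\Theta(P))=0\text{ for some }l\ne i\quad\Longrightarrow\quad\Theta(P)\in\Gamma,\tag{8}$$
$$\Theta(P)\in Z\quad\Longrightarrow\quad\Theta(P)\in\Gamma.\tag{9}$$

Let $l\ne i$ and $m\in\mathcal N(l)\setminus\{i\}$. The function $u_l$ is analytic and nonconstant on lines parallel to $e_m$. So at each of its zeros there is $r\ge0$ with $\partial_m^ru_l=0$ and $\partial_m^{r+1}u_l\ne0$. Apply Lemma 2 to the countably many functions $H(P,Y)=(\partial_m^ru_l)(P+\eta Y)$. At almost every time when $u_l(\Theta(P))=0$, we obtain $u_m(\Theta(P))=\dot p_m=0$. Since $\mathcal G$ is strongly connected after the deletion of $i$, this proves (8).

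By 2-connectivity, $i$ has an out-neighbor $j'\ne j$. On each of the finitely many components of $\Gamma$, the coordinate $p_j$ is analytic, so it is constant or has finitely many critical points. Near a noncritical point, $\Gamma$ is a graph over $p_j$. Hence $Z$ is covered by countably many sets of the form $\{p_j=c\}$ or $\{p_{j'}=f(p_j)\}$, with $f$ smooth on an open interval. Apply Lemma 2 to
$$H=p_j+\eta y_j-c\qquad\text{and}\qquad H=p_{j'}+\eta y_{j'}-f(p_j+\eta y_j).$$
At almost every time when $\Theta(P)\in Z$, we get $\dot p_j=0$ or $\dot p_{j'}=0$. Now (8) gives (9).

*Step 3: a local law near $Z$.* Let $\kappa_\delta=\max\{0,1-\operatorname{dist}(\cdot,Z)/\delta\}$, with $\kappa_\delta=0$ if $Z$ is empty. This function depends only on the variables in $\mathcal N[i]$. Define
$$w_i^\delta=\big((1-\kappa_\delta)u_i+\kappa_\delta b\big)\circ\Theta,\qquad w_l^\delta=u_l\circ\Theta\quad(l\ne i).$$
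Let $P$ be a limit curve of these fields as $\delta\to0$. It satisfies the hypothesis of Step 2. On the open set of times when $\Theta(P)\notin Z$, it also satisfies $\dot p_i=u_i(\Theta(P))$. At almost all times,
$$|\dot p_i-u_i(\Theta(P))|\le|(b-u_i)(\Theta(P))|.$$
By (7) and (9), the right side vanishes at almost every time when $\Theta(P)\in Z$. Thus $P$ is a solution of $u\circ\Theta$. By Lemma 3 we can fix $\delta$ so that $w=w^\delta$ is accurate. Since $k\notin\mathcal N[i]$,
$$\Theta(P)\in\Gamma\quad\Longrightarrow\quad w_i(P[\theta])=b(\Theta(P))\text{ for all }\theta.\tag{10}$$

*Step 4: relay.* Apply the construction (3) to $w$, and let $P$ be a limit curve. By Lemma 4(a), Step 2 applies to $P$. Where $w_j(P)\ne0$, Lemma 4(b) gives $\dot p_i=\bar w_i(P)$. At almost every other time, $\Theta(P)\in\Gamma$ by (8). Then (10) and Lemma 4(c) give $\dot p_i=b(\Theta(P))=\bar w_i(P)$. So $P$ is a solution of $\bar w$, and Lemma 3 completes the reduction. •

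## 5 Distributed algorithms for χ-consensus

### 5.1 General functions

Theorem 6 controls a finite horizon only, after which the agents could drift along the diagonal. To reach goal (G.1), we first install barriers against this drift.

**Theorem 7 (From centralized to distributed consensus)** *Let $\mathcal G$ be 2-connected and $\mathcal V\subset\mathbb R^n$ open. Let $\chi:\mathcal V\to\mathbb R$ be $C^1$, with $\chi(c\mathbf 1)=c$ whenever $c\mathbf 1\in\mathcal V$. Suppose that a locally Lipschitz algorithm $v$, not necessarily distributed, achieves $\chi$-consensus, with convergence uniform on compact sets of initial states. Then, for every compact $K\subset\mathcal V$ and $\varepsilon>0$, there are $T>0$ and an out-distributed polynomial algorithm whose solutions from $K$ stay in $\mathcal V$ and satisfy*
$$\|P(t)-\chi(P(0))\mathbf 1\|<\varepsilon\qquad\text{for all }t\ge T.$$

**PROOF.** For $h>0$, the intervals $I_m=[(2m+\frac12)h,(2m+\frac72)h]$, $m\in\mathbb Z$, have length $3h$ and cover $\mathbb R$. The scalar field $\sin(\pi y/h)$ points strictly into $I_m$ at both endpoints. Let $J$ be the union of the finitely many $I_m$ that meet $\chi(K)$. Fix $h<\varepsilon/4$ so small that $J\mathbf 1\subset\mathcal V$.

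On $J\mathbf 1$ we have $\nabla\chi\cdot\mathbf 1=1$. Choose $r\in(0,h)$ and a smooth function $\kappa\ge0$, compactly supported in $\{\nabla\chi\cdot\mathbf 1>0\}$, that equals one on the closed $r$-neighborhood of $J\mathbf 1$. The sets
$$B=\{P\in\mathcal V\mid\chi(P)\in J,\ \|P-\chi(P)\mathbf 1\|\le r\},\qquad L=K\cup B$$
are compact. Since $v$ conserves $\chi$ and converges uniformly on $L$, there is $T>0$ such that its solutions from $L$ satisfy
$$\|P(t)-\chi(P(t))\mathbf 1\|<r\qquad\text{for }t\in[T,2T].\tag{11}$$
For small $\delta>0$, (11) also holds for the locally Lipschitz field
$$v^\delta=v+\delta\kappa\sin(\pi\chi/h)\,\mathbf 1.$$

Along a solution of $v^\delta$ from $L$, the value $y=\chi(P)$ obeys $\dot y=a(t)\sin(\pi y/h)$, where $a=\delta\kappa\,\nabla\chi\cdot\mathbf 1$ is continuous and nonnegative. If $y(0)\in I_m\subset J$, then $y$ stays in $I_m$. By (11), $P(T)\in B$, so $a(T)>0$ and $\int_0^Ta>0$. Consequently, for each $I_m\subset J$,
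$$\chi(P(0))\in I_m\quad\Longrightarrow\quad\chi(P(t))\in\operatorname{int}I_m\text{ for }t\in[T,2T].\tag{12}$$

Conditions (11) and (12), and the condition of staying in $\mathcal V$ on $[0,2T]$, are open conditions imposed on compact sets of times and initial states. By Theorem 6, they hold for the solutions from $L$ of some out-distributed polynomial field. Under this field, a solution starting in $L\cap\chi^{-1}(I_m)$ lies in $B\cap\chi^{-1}(I_m)$ throughout $[T,2T]$. Restarting at times $T,2T,\dots$ shows that it lies there for all $t\ge T$. Its distance to $\chi(P(0))\mathbf 1$ is then at most $r+3h<\varepsilon$. •

The next result needs neither smoothness nor a given centralized algorithm.

**Corollary 8 (Functions monotone under common shifts)** *Let $\mathcal G$ be 2-connected. Let $\chi:\mathbb R^n\to\mathbb R$ be continuous, with $\chi(c\mathbf 1)=c$ for all $c$, and suppose that $c\mapsto\chi(P+c\mathbf 1)$ is nondecreasing for every $P$. Then the conclusion of Theorem 7 holds.*

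**PROOF.** Let $\mu(P)$ be the arithmetic mean and $Y=P-\mu(P)\mathbf 1$. Mollify $\chi$ at radius $\delta$ and add $\delta\mu$. This gives a smooth $F$ with $\nabla F\cdot\mathbf 1\ge\delta$. The map $f(c)=F(c\mathbf 1)$ is an increasing diffeomorphism of $\mathbb R$. The function $\chi_\delta=f^{-1}\circ F$ satisfies $\chi_\delta(c\mathbf 1)=c$, and tends to $\chi$ locally uniformly as $\delta\to0$.

The field
$$v=-Y+\frac{\nabla F\cdot Y}{\nabla F\cdot\mathbf 1}\,\mathbf 1$$
gives $\dot Y=-Y$ and $\dot F=0$. Since $(Y,F)$ are global smooth coordinates, $v$ achieves $\chi_\delta$-consensus uniformly on compact sets. Apply Theorem 7 to $\chi_\delta$, with error $\varepsilon/2$ and $\delta$ small. •

The corollary covers every continuous function with $\chi(0)=0$ and $\chi(P+c\mathbf 1)=\chi(P)+c$. Examples are weighted averages with some negative weights, and the mean plus any multiple of the standard deviation. Their values can lie outside the range of the initial states.

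### 5.2 Monotone means

A *monotone mean* is a continuous function $\chi:Q\to\mathbb R$ that is nondecreasing in each variable and satisfies $\chi(c\mathbf 1)=c$. Order statistics and trimmed means are examples. So are the functions treated in [4, Proposition 10 and Corollary 11], on any cube $[a,b]^n$ in their domain. For this class we settle goal (G.2) on every digraph.

**Theorem 9 (Necessary and sufficient conditions for monotone means)** *Let $\mathcal G$ be a digraph and $\chi$ a monotone mean. The following are equivalent.*

*(i) For every $\varepsilon>0$, some out-distributed algorithm on $(0,1)^n$, possibly discontinuous, achieves $\chi'$-consensus for some $\chi'$ with $|\chi'-\chi|\le\varepsilon$.*

*(ii) For every $\varepsilon>0$, some out-distributed averaging algorithm with polynomial weights achieves $\chi'$-consensus on $Q$, exponentially fast, for some continuous $\chi'$ with $|\chi'-\chi|\le\varepsilon$.*

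*(iii) $\mathcal G$ has globally reachable nodes, and $\chi$ depends only on their states.*

**PROOF.** (ii) implies (i), because $(0,1)^n$ is invariant by Lemma 1.

Assume (i), and let $k$ be a node that cannot be reached from some node $i$. Let $S$ consist of $i$ and the nodes reachable from it. For an out-distributed algorithm, the components indexed by $S$ depend only on the variables in $S$, and the same is true of its mollifications. Let $P,P'\in(0,1)^n$ differ only in coordinate $k$. Under a mollified field, the solutions from $P$ and $P'$ have the same $i$th component. By (F3), so do two solutions of the algorithm itself. Hence $\chi'(P)=\chi'(P')$, and $|\chi(P)-\chi(P')|\le2\varepsilon$. As $\varepsilon$ is arbitrary and $\chi$ is continuous, $\chi$ does not depend on $p_k$. Since $\chi$ is not constant, (iii) follows.

Assume (iii). The globally reachable nodes induce a strongly connected subgraph with no outgoing edges. Give all other agents unit weights. By Lemma 1, they converge exponentially to the value on which this subgraph agrees. If the subgraph is a single node, $\chi$ is the state of that node and we are done. We may therefore assume that $\mathcal G$ is strongly connected.

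For each edge, choose a cycle through it, and let $a_{ij}$ count the chosen cycles that use $(i,j)$. These weights are positive on the edges and satisfy $\sum_ja_{ij}=\sum_ja_{ji}$. Extend $\chi$ to $\mathbb R^n$ by projecting each coordinate onto $[0,1]$, mollify, and add a small positive multiple of $\sum_ip_i$. We obtain a smooth $F$ with positive partial derivatives and $|F-\chi|\le\varepsilon/4$ on $Q$. Consider the field of [4, Proposition 10],
$$v_i=\frac1{\partial_iF}\sum_{j\in\mathcal N(i)}a_{ij}(p_j-p_i),$$
which in general is not out-distributed. It conserves $F$, because the weights are balanced. By Lemma 1 each solution converges to some $c\mathbf 1$, and $F(c\mathbf 1)=F(P(0))$ gives $|c-\chi(P(0))|\le\varepsilon/2$.

Choose $T$ such that every solution is within $\varepsilon/4$ of its limit at time $T$, and apply Proposition 5 with error $\varepsilon/4$. Under the resulting algorithm, every $p_i(T)$ is within $\varepsilon$ of $\chi(P(0))$. By Lemma 1, the agents converge exponentially to a value between $\min_ip_i(T)$ and $\max_ip_i(T)$, and this value is continuous in $P(0)$. •

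### 5.3 Exact consensus

We finally turn to goal (G.3). Let $\mathcal M$ be the set of $C^1$ monotone means on $Q$ with positive partial derivatives, with the $C^1$ topology. Let $\mathcal M_{\mathcal G}$ consist of those $\chi\in\mathcal M$ for which some out-distributed algorithm on $(0,1)^n$, possibly discontinuous, achieves $\chi$-consensus.

**Theorem 10 (Dichotomy for exact consensus)** *If $\mathcal G$ is strongly connected and has a hub, then $\mathcal M_{\mathcal G}=\mathcal M$, and the algorithms can be taken continuous and exponentially convergent. For every other digraph, $\mathcal M_{\mathcal G}$ is nowhere dense in $\mathcal M$.*

**PROOF.** Suppose that $\mathcal G$ is strongly connected and node $1$ is a hub. Let $\chi\in\mathcal M$, and let $M$ bound all ratios $\partial_j\chi/\partial_i\chi$ on $Q$. For $i\ne1$, let $d(i)$ be the length of a shortest path from $i$ to $1$, let $\sigma(i)$ be the next node on it, and put $k_i=(nM)^{-d(i)}$. Define
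$$u_i=k_i(p_{\sigma(i)}-p_i)\quad(i\ne1),\qquad u_1=\frac1{\partial_1\chi}\sum_{i\ne1}\Big(k_i\partial_i\chi-\sum_{j:\sigma(j)=i}k_j\partial_j\chi\Big)(p_i-p_1).$$
The inner sum has fewer than $n$ terms, each at most $k_i\partial_i\chi/n$. So $u$ is an averaging algorithm over a strongly connected spanning subgraph, and it is out-distributed because $1$ is a hub. Writing $p_{\sigma(i)}-p_i=(p_{\sigma(i)}-p_1)-(p_i-p_1)$ shows that $\nabla\chi\cdot u=0$. Lemma 1 now gives the first assertion.

If $\mathcal G$ is not strongly connected, $\mathcal M_{\mathcal G}$ is empty by Theorem 9. Suppose then that $\mathcal G$ has no hub, and choose $m(i)\notin\mathcal N[i]$ for each $i$.

*Step 1: a determinant.* An array $X=(x_{l,r})\in(0,1)^{n\times n}$ defines a grid of points $x^\alpha=(x_{1,\alpha_1},\dots,x_{n,\alpha_n})$, where $\alpha\in\{1,\dots,n\}^n$. Consider the $n^n$ linear equations
$$\nabla\chi(x^\alpha)\cdot z^\alpha=0,\tag{13}$$
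in which the unknown $z_i^\alpha$ is required not to depend on $\alpha_{m(i)}$. There are $n\cdot n^{n-1}$ unknowns, so the system is square. Let $\Delta_\chi(X)$ be its determinant.

The set of $\chi\in\mathcal M$ with $\Delta_\chi\not\equiv0$ is open. To see that it is dense, fix an array $X$ with distinct entries, and let $i(\alpha)\in\{1,\dots,n\}$ be congruent to $\sum_l\alpha_l$ modulo $n$. By Hermite interpolation, there is a polynomial $q$ with $q(x^\alpha)=0$ and $\nabla q(x^\alpha)=e_{i(\alpha)}/(x_1^\alpha-x_2^\alpha)$ for all $\alpha$. Then $\psi=(p_1-p_2)q$ vanishes on the diagonal, and $\nabla\psi(x^\alpha)=e_{i(\alpha)}$.

On each coordinate line of the grid, $i(\alpha)$ takes every value exactly once. So the matrix of (13) for $\psi$ is a permutation matrix. It follows that $\Delta_{\chi+t\psi}(X)$ is a polynomial in $t$ with leading coefficient $\pm1$. For small $t\ne0$ it is nonzero, and $\chi+t\psi\in\mathcal M$.

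It remains to show that $\Delta_\chi\equiv0$ whenever an out-distributed algorithm $u$ achieves $\chi$-consensus.

*Step 2: tangency on a residual set.* We use the Baire argument of [7]. For $a\in\mathbb Q^n$, the function $\operatorname{dist}(a,\mathcal F(\cdot))$ is lower semicontinuous. These countably many functions are therefore all continuous at the points of some residual set $\mathcal R\subset(0,1)^n$.

Let $x\in\mathcal R$, $z\in\mathcal F(x)$ and $\eta>0$. Pick $a\in\mathbb Q^n$ with $\|a-z\|<\eta$. For $y$ near $x$, the set $\mathcal F(y)\cap\overline B(a,\eta)$ is nonempty, compact and convex, and it is upper semicontinuous in $y$. By (F2), some solution of $u$ from $x$ satisfies $\|\dot P-z\|\le2\eta$ for a short time. Since $\chi$ is constant along it, $|\nabla\chi(x)\cdot z|\le2\eta\sum_i\partial_i\chi(x)$. Letting $\eta\to0$, we obtain
$$\nabla\chi(x)\cdot z=0\qquad\text{for all }x\in\mathcal R,\ z\in\mathcal F(x).\tag{14}$$

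*Step 3: an equilibrium off the diagonal.* Suppose that $\Delta_\chi\not\equiv0$. Each map $X\mapsto x^\alpha$ is a coordinate projection, so the arrays whose grid lies in $\mathcal R$ form a residual set. Choose one with distinct entries and $\Delta_\chi(X)\ne0$.

By (F1) and Fubini's theorem, there are arrays tending to $X$ such that $u(y)\in\mathcal F(y)$ at all their grid points $y$. Along a subsequence, these values of $u$ converge to vectors $z^\alpha\in\mathcal F(x^\alpha)$. Since $u$ is out-distributed, $z_i^\alpha$ does not depend on $\alpha_{m(i)}$. By (14) the $z^\alpha$ solve (13), so they all vanish. Thus $0\in\mathcal F(x^\alpha)$, and the constant curve at $x^\alpha$ is a solution. This point is off the diagonal, which contradicts consensus. •

On a strongly connected digraph without a hub, every member of $\mathcal M$ is thus a uniform limit of exactly computable functions, while the members of an open dense subset of $\mathcal M$ are not exactly computable. In particular, $\varepsilon$ cannot be set to zero in Theorem 9.

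## 6 Conclusions

Locality of the gradient is not needed for approximate consensus from compact sets of initial states. On 2-connected digraphs, time-invariant scalar agents emulate any locally Lipschitz flow over a finite horizon. On strongly connected digraphs, they reach exact agreement on an approximation of any monotone mean. Computing all $C^1$ means with positive partial derivatives without error requires a hub.

Three questions remain open. We do not know whether 2-connectivity can be weakened to strong connectivity in Theorems 6 and 7. We do not know whether the agreement in Theorem 7 can be made exact, as it is in Theorem 9. Finally, the proofs use compactness, and give no bound on the degrees or the gains of the algorithms in terms of $n$ and $\varepsilon$.

## 7 Appendix: proof of Lemma 2

Let $E$ be the set of times described in the statement, and let $\Lambda$ be a Lipschitz constant of $P$. Almost every $t_0\in E$ is a density point of $E$ at which $P$ is differentiable. Fix such a $t_0$. Let $m\to\infty$ through integers congruent to $l$ modulo $n$, along a subsequence on which $(m!)^2p_l(t_0)$ converges modulo $2\pi$ to some $\theta$. Put $t=t_0+\tau/(m!)^2$, with $\tau\in[0,1]$.

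Consider the increment $m!\,\big(W(P(t))-W(P(t_0))\big)$. The terms of the series with index $q<m$ contribute at most $\Lambda\sum_{q<m}q!/m!$. Those with index $q>m$ contribute at most $2\sum_{q>m}m!/q!$. Both bounds tend to zero. The term with index $m$ occurs only in $W_l$. Therefore, uniformly in $\tau$,
$$m!\,\big(W(P(t))-W(P(t_0))\big)\longrightarrow\big(\cos(\theta+\tau\dot p_l(t_0))-\cos\theta\big)\,e_l,$$
while $m!\,(P(t)-P(t_0))\to0$. Since $H$ is $C^1$ and vanishes at $\big(P(t_0),W(P(t_0))\big)$, it follows that, uniformly in $\tau$,
$$m!\,H\big(P(t),W(P(t))\big)\longrightarrow\frac{\partial H}{\partial y_l}\big(P(t_0),W(P(t_0))\big)\,\big(\cos(\theta+\tau\dot p_l(t_0))-\cos\theta\big).$$

Because $t_0$ is a density point, every $\tau\in[0,1]$ is a limit of numbers $\tau_m\in[0,1]$ with $t_0+\tau_m/(m!)^2\in E$. The left side vanishes at those times, and the partial derivative on the right is nonzero. Hence $\cos(\theta+\tau\dot p_l(t_0))=\cos\theta$ for all $\tau\in[0,1]$, which forces $\dot p_l(t_0)=0$. •
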